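# A Short Safety Proof for the Duality-based Control Barrier Function Controller for Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thirugnanam, Zeng and Sreenath introduced a quadratic program (QP) that keeps two moving polytopes apart by constraining the dual of their distance problem. We give a short proof of their safety theorem. As in their work, the polytopes are uniformly bounded and full-dimensional, have continuously differentiable descriptions, and have linearly independent active constraints at each vertex. We show that if the feedback satisfies the QP constraints wherever the distance exceeds the safety margin, then every Filippov solution that starts above the margin stays above it. The proof moves the dual variables along a straight line and applies weak duality with a residual term. It differentiates no primal or dual optimizer and invokes no sensitivity theorem. It also removes the regularity assumption on trajectories used in the original proof.

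## I. INTRODUCTION

### A. Motivation

Polytopes describe robots and obstacles accurately in narrow spaces, but the distance between them is implicit and nonsmooth. The controller of [1] handles this distance with a control barrier function (CBF) constraint written in dual variables. The controller is simple to state, whereas its safety proof requires a study of how closest faces and optimal multipliers evolve in time. In this paper, we derive its safety from one algebraic identity and the chain rule.

### B. Related Work

*1) Control Barrier Functions:* CBF-based QPs are surveyed in [2]. Glotfelter, Cortés and Egerstedt extended the method to nonsmooth barriers [3]. They also used almost-active constraints to obtain safety under discontinuous feedback [4], a device that the controller of [1] applies to the signs of the dual variables.

*2) Obstacle Avoidance between Polytopes:* The closest work is the original proof of [1, Thm. 1], which has two stages. The first expresses the derivative of the squared distance as the value of a linear program. For this, the separating vector and the multipliers are shown to be right-differentiable, assuming that certain affine spaces attached to the closest faces have constant dimension just after almost every time. The second stage treats Filippov solutions through a family of linear programs with varying index sets.

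The same authors later treated polytopes together with strictly convex shapes in [5], whose abstract describes an analysis of the smoothness of the distance problem and its Karush–Kuhn–Tucker (KKT) conditions. The revised version [6] obtains a continuously differentiable distance, but requires one body in each pair to be strongly convex. Other controllers use sensitivity analysis of the signed distance [7] or, for ellipsoids, a moving hyperplane that bounds the distance from below [8].

*3) Bounds from Duality:* Directional derivatives of optimal values are the subject of a general theory [9], which we do not need. The tools that we use instead are classical. A dual vector that violates its equality constraints still bounds the optimal value if the residual is weighted by a bound on the primal variables; this idea underlies verified bounds in linear programming [10]. Bounding multipliers by means of a strictly feasible point is also standard, see for example [11]. From [1] we retain the compactness argument for the dual rates.

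### C. Contributions

Under the geometric assumptions of [1], recalled in Sec. II, this paper does the following:

- It replaces the computation of the derivative of the distance by one lower bound, valid for all nonnegative dual vectors. The same bound yields Lipschitz continuity of the squared distance.
- It replaces the switching sign constraints of the QP by one continuous inequality that they imply. Passing to Filippov solutions then takes only a limit and a convex combination.
- It proves [1, Thm. 1] without the constant-dimension assumption. It also proves that the safety margin is preserved when the QP is feasible only above that margin.

The only result from optimization that we quote is the existence of KKT multipliers under affine constraints.

## II. BACKGROUND

Consider two robots, labeled $i$ and $j$, with joint state $x\in\mathcal X\subset\mathbb R^n$ and joint dynamics

$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U. \tag{1}$$

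Here $f,g$ are continuous and $\mathcal U$ is convex and compact. Neighborhoods and closures of sets of states are taken relative to $\mathcal X$. Subscripts denote components, and subscripts in parentheses index sequences.

### A. Closed-loop Trajectories under Discontinuous Feedback

For a feedback $u:\mathcal X\to\mathcal U$, let

$$F(x):=\operatorname{co}\Big\{\lim_{p\to\infty}(f+gu)(x_{(p)}) : x_{(p)}\to x\Big\}, \tag{2}$$

where co denotes the convex hull. A *solution* is an absolutely continuous map $x:[0,T]\to\mathcal X$ with $\dot x(t)\in F(x(t))$ for almost all $t$. As in the proof in [1], it is the joint closed loop that is regularized.

The Filippov map is obtained by making the sequences in (2) avoid sets of measure zero. Hence every Filippov solution is a solution in our sense.

### B. Distance between Polytopes

For $\kappa\in\{i,j\}$, robot $\kappa$ occupies

$$\mathcal P^\kappa(x):=\{z\in\mathbb R^l : A^\kappa(x)z\le b^\kappa(x)\}.$$

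The following assumptions, all contained in those of [1], are in force throughout.

- **(A1)** Each $\mathcal P^\kappa(x)$ has nonempty interior and diameter at most a constant $2R$.
- **(A2)** $A^\kappa$ and $b^\kappa$ are continuously differentiable on an open subset of $\mathbb R^n$ containing $\mathcal X$.
- **(A3)** At each vertex of $\mathcal P^\kappa(x)$, the active rows of $A^\kappa(x)$ are linearly independent.

Every nonempty face of a polytope contains a vertex, so the active rows are independent at every point of $\mathcal P^\kappa(x)$. In particular, active rows are nonzero, and interior points satisfy all the inequalities strictly.

The squared distance is

$$h(x):=\min\{\|z^i-z^j\|^2 : z^i\in\mathcal P^i(x),\ z^j\in\mathcal P^j(x)\}. \tag{3}$$

The minimum is attained by compactness.

### C. Safe Set and Barrier Parameters

Following [1], the safe set $\mathcal S$ is the closure of $\{h>0\}$, and a solution is *safe* if it stays in $\mathcal S$. We fix constants $\epsilon_1,\epsilon_2,M>0$, of which $\epsilon_1$ is the safety margin. We also fix a locally Lipschitz class-$\mathcal K$ function $\alpha:\mathbb R\to\mathbb R$, so that $\alpha$ is strictly increasing and $\alpha(0)=0$.

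## III. SAFETY FOR POLYTOPES

We first bound $h$ from below using dual vectors that need not be dual feasible. We then show that the controller supplies such vectors along every solution.

### A. Dual Formulation

For a row vector $\lambda=(\lambda^i,\lambda^j)$ and a pair of points $z=(z^i,z^j)$, define the dual objective, the dual residual and the primal slack by

$$
\begin{aligned}
L(x,\lambda)&:=-\tfrac14\|\lambda^iA^i\|^2-\lambda^ib^i-\lambda^jb^j,\\
E(x,\lambda)&:=\lambda^iA^i+\lambda^jA^j,\\
\sigma(x,z)&:=\begin{bmatrix}b^i-A^iz^i\\ b^j-A^jz^j\end{bmatrix},
\end{aligned}
$$

with all data evaluated at $x$. For all $x$, $z$ and $\lambda$,

$$\|z^i-z^j\|^2=L(x,\lambda)+E(x,\lambda)z^j+\lambda\,\sigma(x,z)+\big\|z^i-z^j+\tfrac12(\lambda^iA^i)^T\big\|^2. \tag{4}$$

Indeed, the first three terms on the right add up to $-\frac14\|\lambda^iA^i\|^2-\lambda^iA^i(z^i-z^j)$, and expanding the square gives (4).

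**Lemma 1.** For each $x\in\mathcal X$, the dual program

$$\max\{L(x,\lambda) : E(x,\lambda)=0,\ \lambda\ge0\} \tag{5}$$

has value $h(x)$ and a unique maximizer $\lambda^*(x)$.

*Proof.* This standard fact is derived from (4) in Appendix A. ∎

**Lemma 2.** Each $x\in\mathcal X$ has a neighborhood $V$ and a constant $\rho$ such that

$$h(y)\ \ge\ \Psi(y,\lambda):=L(y,\lambda)-\rho\,\|E(y,\lambda)\|\qquad\text{for all } y\in V,\ \lambda\ge0. \tag{6}$$

Moreover, $h$ is locally Lipschitz and $\lambda^*$ is continuous.

*Proof.* Choose interior points $c^i$ of $\mathcal P^i(x)$ and $c^j$ of $\mathcal P^j(x)$, and put $c=(c^i,c^j)$. Let $V$ be the intersection of $\mathcal X$ with a ball about $x$. Take the ball so small that its closure lies in the open set of (A2) and all components of $\sigma(y,c)$ are at least some $\gamma>0$ for $y\in V$.

For $y\in V$ we have $c^j\in\mathcal P^j(y)$, so all points of $\mathcal P^j(y)$ have norm at most $\rho:=\|c^j\|+2R$. Apply (4) at the state $y$ to a closest pair $z$. Dropping the last two terms, which are nonnegative, gives (6).

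Next apply (4) at $y$ with $z=c$ and $\lambda=\lambda^*(y)$. Here $L=h(y)\ge0$ and $E=0$, so

$$\gamma\,\|\lambda^*(y)\|_1\le\|c^i-c^j\|^2.$$

Thus $\lambda^*$ is bounded on $V$. By (A2), the functions $\Psi(\cdot,\lambda^*(y))$ with $y\in V$ therefore share a Lipschitz constant $C$ on $V$. For $y,y'\in V$, Lemma 1 and (6) give

$$h(y)-h(y')\le\Psi(y,\lambda^*(y))-\Psi(y',\lambda^*(y))\le C\|y-y'\|.$$

Exchanging $y$ and $y'$ shows that $h$ is Lipschitz on $V$.

Finally, let $y_{(p)}\to x$. By continuity of $L$, $E$ and $h$, every limit point $\lambda$ of the bounded sequence $\lambda^*(y_{(p)})$ satisfies $\lambda\ge0$, $E(x,\lambda)=0$ and $L(x,\lambda)=h(x)$. It equals $\lambda^*(x)$ by Lemma 1, so $\lambda^*$ is continuous at $x$. ∎

### B. Feedback Law

Let $\dot L(x;v,\mu)$ and $\dot E(x;v,\mu)$ be the derivatives of the explicit functions $L$ and $E$ at the point $(x,\lambda^*(x))$ in a direction $(v,\mu)$. With $\lambda=\lambda^*(x)$, $\dot A^\kappa=DA^\kappa(x)v$ and $\dot b^\kappa=Db^\kappa(x)v$, they are

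$$
\begin{aligned}
\dot L&=-\tfrac12\lambda^iA^i(\mu^iA^i+\lambda^i\dot A^i)^T-\mu^ib^i-\lambda^i\dot b^i-\mu^jb^j-\lambda^j\dot b^j,\\
\dot E&=\mu^iA^i+\lambda^i\dot A^i+\mu^jA^j+\lambda^j\dot A^j.
\end{aligned}
$$

Both are linear in $(v,\mu)$. By (A2) and Lemma 2, both are continuous in $(x,v,\mu)$.

At a state $x$, the QP of [1] minimizes a cost over $u\in\mathcal U$ and $\mu$, with $v=f(x)+g(x)u$, subject to

$$\dot L(x;v,\mu)\ge-\alpha\big(h(x)-\epsilon_1^2\big), \tag{7a}$$

$$\dot E(x;v,\mu)=0, \tag{7b}$$

$$\mu_k\ge0\quad\text{whenever }\lambda^*_k(x)<\epsilon_2, \tag{7c}$$

$$|\mu_k|\le M\quad\text{for all }k. \tag{7d}$$

The decision variable $\mu$ is written $\dot\lambda$ in [1]. We call a feedback *admissible at $x$* if $u(x)$ satisfies (7) together with some $\mu$. Whatever the cost, a feedback obtained by solving the QP at $x$ is admissible at $x$.

The list of constraints in (7c) changes with the state. We keep only one consequence of (7c) and (7d): a dual step of the fixed length $\delta:=\epsilon_2/M$ preserves nonnegativity.

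**Lemma 3.** Suppose the feedback is admissible on a neighborhood of $x$. Then for every $v\in F(x)$ there is a $\mu$ satisfying (7a), (7b) and

$$\lambda^*(x)+\delta\mu\ge0. \tag{8}$$

*Proof.* At any state, (7c) and (7d) imply (8). Indeed, if $\lambda_k^*<\epsilon_2$ then $\mu_k\ge0$, and otherwise $\lambda_k^*+\delta\mu_k\ge\epsilon_2-\delta M=0$.

Let $v=\lim_p(f+gu)(x_{(p)})$ with $x_{(p)}\to x$. For large $p$, admissibility provides a vector $\mu_{(p)}$ at $x_{(p)}$. By (7d), a subsequence converges to some $\mu$. Conditions (7a), (7b) and (8) pass to the limit by continuity, so they hold for $(x,v,\mu)$.

For fixed $x$, these three conditions are affine in $(v,\mu)$. They are therefore preserved by convex combinations, which covers all of $F(x)$. ∎

We can now state the safety result. Part (b) is [1, Thm. 1].

**Theorem 1.** Assume (A1)–(A3), and let $x:[0,T]\to\mathcal X$ be any solution for a feedback $u$.

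**(a)** Let $0\le\beta\le\epsilon_1^2$. If $u$ is admissible on $\{h>\beta\}$ and $h(x(0))>\beta$, then $h(x(t))>\beta$ for all $t\in[0,T]$.

**(b)** Suppose that (7) is feasible at every state of $\mathcal S$, that $u$ selects a feasible input at each such state (for instance by minimizing any cost), and that $x(0)\in\mathcal S$. Then the solution is safe. In fact,

$$h(x(t))\ge\min\{h(x(0)),\epsilon_1^2\}>0\qquad\text{for all }t\in[0,T].$$

*Proof.* See Appendix B. ∎

**Remark 1.** Part (a) is the substantive statement. Appendix B shows that (7) is infeasible wherever $h=0$. Read literally, the hypothesis of (b) therefore makes $\mathcal S=\{h>0\}$ both open and closed. If $\mathcal X$ is connected, as in [1], this already excludes all colliding states. Our proof does not use that shortcut. With $\beta=\epsilon_1^2$, part (a) gives the conclusion $h(x(t))>\epsilon_1^2$ reached in the appendix of [1], and it asks for feasibility only above the margin.

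**Remark 2.** For several robots, let $x$ collect all their states, and impose (7) for each pair with its own $\mu$. Theorem 1 then applies to each pair. Static obstacles and robots that are unions of polytopes are covered in the same way.

## IV. EXAMPLES

### A. Driftless Systems

Suppose that $f=0$ and $0\in\mathcal U$, as in the moving sofa problem of [1]. Then $(u,\mu)=(0,0)$ satisfies (7) whenever $h(x)\ge\epsilon_1^2$. By Theorem 1(a), every solution under the QP feedback that starts at distance greater than $\epsilon_1$ remains so. The inputs assigned to the other states are irrelevant.

### B. A Degenerate Vertex

Theorem 1(a) can fail if (A3) is dropped and $\lambda^*$ is an arbitrary choice of dual maximizer. Let $\epsilon_1<1$, $\mathcal X=(-1,2)^2$ and $\dot x=u\in[0,1]^2$, and take

$$
\begin{aligned}
\mathcal P^i(x)&=\{z\in\mathbb R^3 : z_3+|z_1|\le x_1,\ \ z_3+|z_2|\le x_2,\ \ z_3\ge-2\},\\
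\mathcal P^j&=[-9,9]^2\times[1,2].
\end{aligned}
$$

When $x_1=x_2$, four facets meet at the apex of $\mathcal P^i$.

For $m:=\min\{x_1,x_2\}\le1$ we have $h=(1-m)^2$. One dual maximizer puts weight $2(1-m)$ on the bottom facet of $\mathcal P^j$ and weight $1-m$ on each of the two facets $z_3\pm z_k\le x_k$, where $k=1$ if $x_1\le x_2$ and $k=2$ otherwise. Set $u=(0,1)$ in the first case and $u=(1,0)$ in the second.

With $\mu=0$ we get $\dot L=0$ and $\dot E=0$, so this feedback is admissible on $\{h>\epsilon_1^2\}$. Nevertheless, $x(t)=(t/2,t/2)$ is a Filippov solution with $h(x(0))=1$ and $h(x(2))=0$.

### C. Discussions

*1) Why no optimizer is differentiated:* Safety needs only a lower bound on $h$ that is exact at the current time. The proof in [1] obtains one from a curve of dual feasible points, and separately differentiates the optimal multipliers. We use the straight line $\lambda^*+s\mu$. It may leave the dual feasible set, but (7b) makes its residual $o(s)$, so the loss in (6) is also $o(s)$. The separating vector, the closest faces and the linear program for $\dot h$ in [1, Lems. 2, 3, 5] are then unnecessary, as is the constant-dimension assumption.

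*2) Why no index sets are tracked:* Unlike (7c), inequality (8) has the same form at every state. This is what allows Lemma 3 to replace the parametric linear programs in [1, App. B].

## V. CONCLUSION

We have given an elementary proof of the safety theorem of [1] under its geometric assumptions, for every feedback satisfying the QP constraints and every Filippov solution. The constraints guarantee that a short straight step in the dual variables stays nonnegative, satisfies the dual equality to first order, and changes the dual objective at a permitted rate. Weak duality with a residual term turns these three facts into the barrier inequality.

## APPENDIX

### A. Proof of Lemma 1

Fix a minimizer $z$ of (3). By (4), every $\lambda$ feasible for (5) has $L(x,\lambda)\le h(x)$, with equality exactly when the last two terms of (4) vanish. Thus $\lambda$ is feasible with value $h(x)$ if and only if

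$$\lambda\ge0,\qquad \lambda\,\sigma(x,z)=0,\qquad \lambda^iA^i=-2(z^i-z^j)^T=-\lambda^jA^j. \tag{9}$$

These are the KKT conditions of (3) at $z$. They have a solution, since KKT multipliers exist at every minimizer of a continuously differentiable function subject to finitely many affine inequalities [12, Ch. 3].

The first two conditions in (9) force $\lambda$ to vanish outside the active rows. The active rows of each polytope are independent by (A3), so the last condition determines $\lambda^i$ and $\lambda^j$ uniquely. ∎

### B. Proof of Theorem 1

*1) Part (a):* Put $\eta(t):=h(x(t))-\beta$. By Lemma 2, $h$ is Lipschitz on the compact set $x([0,T])$, so $\eta$ is absolutely continuous. Let $\tau$ be the first zero of $\eta$, or $\tau=T$ if there is none.

At almost every $t<\tau$, both $x$ and $\eta$ are differentiable and $v:=\dot x(t)\in F(x(t))$. Fix such a $t$. The set $\{h>\beta\}$ is a neighborhood of $x(t)$, so Lemma 3 provides a vector $\mu$ for $v$. By (8) and $\lambda^*\ge0$,

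$$\lambda(s):=\lambda^*(x(t))+s\mu\ \ge\ 0\qquad\text{for }0\le s\le\delta.$$

The chain rule, Lemma 1 and (7b) give, as $s\downarrow0$,

$$
\begin{aligned}
L\big(x(t+s),\lambda(s)\big)&=h(x(t))+s\,\dot L(x(t);v,\mu)+o(s),\\
E\big(x(t+s),\lambda(s)\big)&=o(s).
\end{aligned}
$$

Inserting these into (6), on a neighborhood of $x(t)$, yields

$$h(x(t+s))\ge h(x(t))+s\,\dot L(x(t);v,\mu)+o(s).$$

Let $K$ be a Lipschitz constant of $\alpha$ on $[0,\max_{[0,T]}\eta]$. By (7a) and $\beta\le\epsilon_1^2$,

$$\dot\eta(t)\ \ge\ \dot L(x(t);v,\mu)\ \ge\ -\alpha\big(h(x(t))-\epsilon_1^2\big)\ \ge\ -\alpha(\eta(t))\ \ge\ -K\eta(t).$$

Hence the absolutely continuous function $e^{Kt}\eta(t)$ is nondecreasing on $[0,\tau]$, and $\eta(\tau)\ge e^{-K\tau}\eta(0)>0$. So $\eta$ has no zero in $[0,T]$, which proves (a).

*2) Part (b):* We first check that (7) is infeasible at any state $y$ with $h(y)=0$. There $\lambda=0$ attains the value of (5), so $\lambda^*(y)=0$. Constraints (7b) and (7c) become $\mu^iA^i+\mu^jA^j=0$ and $\mu\ge0$. For a common point $w$ of the two polytopes, these imply

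$$\dot L=-\mu^ib^i-\mu^jb^j\le-(\mu^iA^i+\mu^jA^j)w=0<-\alpha(-\epsilon_1^2),$$

which contradicts (7a).

Since (7) is feasible at $x(0)$, it follows that $\beta_0:=\min\{h(x(0)),\epsilon_1^2\}>0$. For every $\beta\in[0,\beta_0)$, the feedback is admissible on $\{h>\beta\}\subset\mathcal S$, so part (a) gives $h(x(t))>\beta$ on $[0,T]$. Letting $\beta\uparrow\beta_0$ gives $h(x(t))\ge\beta_0>0$, and hence $x(t)\in\mathcal S$, for all $t\in[0,T]$. ∎
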